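# A Short Proof of the Moment Bounds for Nearest Neighbor Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained proof of the lower and upper bounds of Liitiäinen, Corona and Lendasse for the moments of nearest neighbor distances, with the same constants. Both probabilistic bounds follow from one integral of a monomial, so the Beta distribution, the Beta function, Stirling's formula and binomial tail estimates are not needed. The deterministic bound keeps its original packing proof. The bias bounds for the Delta test follow without a Taylor expansion.

## 1 Introduction

The accuracy of a nearest neighbor estimator depends on how far a sample point lies from its neighbors. Liitiäinen, Corona and Lendasse [7] bounded the moments of this distance from both sides and applied the bounds to the Delta test of Pi and Peterson [11]. We take their main theorem to be these bounds, Propositions 2.2–2.4 of [7].

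The lower bound in [7] rests on a moment identity quoted from Evans [3], and the probabilistic upper bound is stated there without proof. The shortest route to the identity that we know in this literature has three steps: pass to uniform variables, show that the $k$-th smallest has a Beta distribution, and evaluate the moments of that distribution (see [2, 4]). Bhattacharyya and Chakrabarti [1] integrate over the first $k$ ordered distances, but they too finish with a Beta integral. The tail estimates of Singh and Póczos [12] and Gao *et al.* [5] cover wider settings, but do not give the sharp constant of [7].

Here we order *all* the distances and integrate from the nearest to the farthest. Every integrand is then a single power, so the power rule replaces the second and third steps. The same formula, at a larger exponent, controls the remainder in the upper bound.

The simplification concerns the probabilistic bounds, and its tools are classical. In particular, the product obtained below also follows from Malmquist's theorem on ratios of order statistics [10], which we do not use. For the deterministic bound we have found nothing simpler than the packing argument of [7], and we include that argument for completeness.

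Section 2 proves the bounds, numbered as in [7]. Section 3 applies them to noise variance estimation and corrects one constant. Section 4 concludes.

## 2 Nearest neighbor distributions

Let $X_1,\dots,X_M$ be independent points of a compact set $C\subset\mathbb R^n$ with a common bounded density $p$. For $1\le k<M$, let $X_{N[i,k]}$ be the $k$-th nearest neighbor of $X_i$, and let $d_{i,k}$ be its Euclidean distance from $X_i$. Write $B(x,r)$ for an open ball, $V_n$ for the volume of $B(0,1)$, and $D=\sup_{x\in C}\|x\|$. As in [3, 7], we measure a ball by its probability:

$$\omega_x(r)=\int_{B(x,r)}p(y)\,dy,\qquad W=\omega_{X_i}(d_{i,k}).$$

The bounds involve the finite product

$$Q_k(s)=\prod_{j=k}^{M-1}\frac{j}{j+s}=\frac{\Gamma(k+s)}{\Gamma(k)}\,\frac{\Gamma(M)}{\Gamma(M+s)}. \tag{1}$$

The last expression follows from $\Gamma(z+1)=z\Gamma(z)$ and is the form used in [7].

### 2.1 The lower bound

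We begin with the one computation that is needed.

**Proposition 2.1.** *For every $s>0$, $E[W^s\mid X_i]=Q_k(s)$.*

*Proof.* Fix $X_i=x$ and put $m=M-1$. The $m$ distances $\|X_j-x\|$, $j\ne i$, are independent and have the continuous distribution function $\omega_x$. Their images under $\omega_x$ are therefore independent and uniform on $[0,1]$, and $W$ is the $k$-th smallest image. The $m!$ orderings contribute equally, so

$$E[W^s\mid X_i=x]=m!\int_0^1\!\int_0^{u_m}\!\!\cdots\!\int_0^{u_2}u_k^s\,du_1\cdots du_m
=\frac{m!}{(k-1)!\,(k+s)(k+1+s)\cdots(m+s)}. \tag{2}$$

Indeed, the $j$-th integration meets the power $u_j^{j-1}$ if $j<k$ and $u_j^{j-1+s}$ if $j\ge k$, and so contributes the factor $1/j$ or $1/(j+s)$. The right side of (2) is $Q_k(s)$. ∎

Comparing probability with volume, as in [7], gives the lower bound.

**Proposition 2.2.** *For every $\alpha>0$,*

$$E[d_{i,k}^\alpha]\ \ge\ (V_n\|p\|_\infty)^{-\alpha/n}\,Q_k(\alpha/n). \tag{3}$$

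*Proof.* Raise the inequality $W\le V_n\|p\|_\infty d_{i,k}^n$ to the power $\alpha/n$ and take expectations, using Proposition 2.1. ∎

The rate can be read directly from the product. Since $1+s/j\le e^{s/j}$ and $\sum_{j=k}^{M-1}1/j\le1+\log(M/k)$,

$$Q_k(s)\ \ge\ \Big(\frac{k}{eM}\Big)^{s}. \tag{4}$$

Thus the $\alpha$-th moment cannot decrease faster than $M^{-\alpha/n}$.

### 2.2 The upper bounds

The first upper bound holds for every configuration of points in $C$. For $k=1$, the statement and the argument are those of [7], which builds on Kulkarni and Posner [6]. The extension to $k>1$ is not new either; see [9] for bounds of this kind.

**Proposition 2.3.** *For $0\le\alpha\le n$,*

$$\frac1M\sum_{i=1}^M d_{i,k}^\alpha\ \le\ (4D)^\alpha\Big(\frac kM\Big)^{\alpha/n}. \tag{5}$$

*Proof.* The balls $B_i=B(X_i,d_{i,k}/2)$ lie in $B(0,2D)$, because $d_{i,k}\le2D$. If several of them share a point and $B_i$ is a largest one among these, then all their centers are at distance less than $d_{i,k}$ from $X_i$. At most $k$ sample points are that close, counting $X_i$ itself. Hence no point is covered more than $k$ times, and comparing volumes gives

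$$\sum_{i=1}^M(d_{i,k}/2)^n\le k(2D)^n.$$

This is (5) for $\alpha=n$. The other cases follow from the concavity of $z\mapsto z^{\alpha/n}$. ∎

For the probabilistic bound, fix $K>0$, let $A\subset C$ be the support of the distribution, and put

$$S(x)=\sup_{0<r<K}\frac{r^n}{\omega_x(r)},\qquad \varepsilon=\min_{x\in A}\omega_x(K).$$

The function $x\mapsto\omega_x(K)$ is continuous and positive on the compact set $A$. Thus $\varepsilon$ is a positive number that does not depend on $M$.

**Proposition 2.4.** *For every $\alpha>0$ and every integer $t\ge1$,*

$$E[d_{i,k}^\alpha]\ \le\ E[S(X_i)^{\alpha/n}]\,Q_k(\alpha/n)+(2D)^\alpha\Big(\frac{k+t}{\varepsilon M}\Big)^{t}. \tag{6}$$

*Proof.* We may assume that $E[S(X_i)^{\alpha/n}]$ is finite. If $d_{i,k}<K$, then $d_{i,k}^n\le S(X_i)W$. If $d_{i,k}\ge K$ and $X_i\in A$, then $W\ge\varepsilon$. So, almost surely,

$$d_{i,k}^\alpha\ \le\ S(X_i)^{\alpha/n}\,W^{\alpha/n}+(2D)^\alpha(W/\varepsilon)^t.$$

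Condition on $X_i$ and apply Proposition 2.1 to both terms. For the second term, the product (1) telescopes:

$$Q_k(t)=\frac{k(k+1)\cdots(k+t-1)}{M(M+1)\cdots(M+t-1)}\le\Big(\frac{k+t}{M}\Big)^t.$$

Averaging over $X_i$ gives (6). ∎

For fixed $k$, any fixed integer $t>\alpha/n$ gives the remainder $o(M^{-\alpha/n})$ stated in [7]. The rapid decay announced there also follows: for large $M$, the choice $t=\lfloor\varepsilon M/2\rfloor-k$ bounds the remainder by $(2D)^\alpha2^{-t}$, which is exponentially small in $M$.

## 3 Noise variance estimation

Let $Y_i=f(X_i)+r_i$, where the $r_i$ are i.i.d., centered, of finite variance, and independent of the inputs. The Delta test estimates $\mathrm{Var}[r]$ by

$$\gamma_1=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N[i,1]})^2.$$

### 3.1 Bias of the Delta test

Given the inputs, $r_i-r_{N[i,1]}$ has mean zero and variance $2\mathrm{Var}[r]$. The bias is therefore exactly

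$$b=E[\gamma_1]-\mathrm{Var}[r]=\frac1{2M}\sum_{i=1}^M E\big[(f(X_i)-f(X_{N[i,1]}))^2\big]. \tag{7}$$

A modulus of continuity for $f$ suffices to bound it, as in the later analysis [8]. If $f$ is $G$-Lipschitz on $C$ and $n\ge2$, Proposition 2.3 with $\alpha=2$ gives

$$0\le b\le 8G^2D^2M^{-2/n}. \tag{8}$$

For smooth $f$ and convex $C$, one may take $G=\sup_C\|\nabla f\|$. Then (8) is the bound of Equations 14–15 in [7] with the Taylor remainder removed. For $n=1$, we use $d_{i,1}^2\le2Dd_{i,1}$ and $\alpha=1$ to get $b\le4G^2D^2/M$. The estimator is thus asymptotically unbiased in every dimension.

### 3.2 The worst case

We use the example and the symmetry argument of [7]. Let $f(x)=w^Tx$ with $w\ne0$, and let the inputs be uniform on $[-\frac12,\frac12]^n$. The law of $Z=X_i-X_{N[i,1]}$ is invariant under sign changes and permutations of the coordinates, so $E[ZZ^T]=\frac1nE[d_{i,1}^2]\,I$. By (7) and Proposition 2.2,

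$$2b=\frac{\|w\|^2}{n}E[d_{i,1}^2]\ \ge\ \frac{\|w\|^2}{n}\,V_n^{-2/n}\,\Gamma(1+2/n)\,\frac{\Gamma(M)}{\Gamma(M+2/n)}. \tag{9}$$

By (4), the order $M^{-2/n}$ in (8) is attained.

Equation 18 of [7] omits the factor $\Gamma(1+2/n)$. For $n\le2$ this factor is at least one, so (9) implies that equation. For $n\ge3$ it is less than one and has to be kept.

To see this, take $K\le\frac12$. Then $S\le2^n/V_n$ on the cube, and $S=1/V_n$ at points whose distance from the boundary is at least $K$. Hence $E[S(X_i)^{\alpha/n}]\to V_n^{-\alpha/n}$ as $K\to0$. Divide (3) and (6) by $Q_k(\alpha/n)$, with $k$ and $t>\alpha/n$ fixed. Using (4), let $M\to\infty$ and then $K\to0$. We obtain

$$\lim_{M\to\infty}\frac{E[d_{i,k}^\alpha]}{Q_k(\alpha/n)}=V_n^{-\alpha/n}.$$

So the constants in (3) and (9) cannot be increased.

## 4 Conclusion

The two probabilistic moment bounds of [7] follow from the integral (2) and one pointwise inequality each. The argument keeps the sharp constant and makes the remainder explicit. Together with the known packing bound, it gives a self-contained proof of the rate of the Delta test bias. The conjecture of [7] on the Gamma test is a separate question and is not treated here.

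## References

[1] P. Bhattacharyya and B. K. Chakrabarti. The mean distance to the $n$-th neighbour in a uniform distribution of random points: an application of probability theory. arXiv:math/0212230.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method.* Springer, 2015.

[3] D. Evans. *Data-derived estimates of noise for unknown smooth models using near-neighbour asymptotics.* PhD thesis, Cardiff University, 2002.

[4] D. Evans, A. J. Jones, and W. M. Schmidt. Asymptotic moments of near-neighbour distance distributions. *Proc. R. Soc. Lond. A*, 458:2839–2849, 2002.

[5] Y. Gao, Y. Hou, and Z. Lin. Nearest-neighbor radii under dependent sampling. arXiv:2605.14343, 2026.

[6] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory*, 41(4), 1995.

[7] E. Liitiäinen, F. Corona, and A. Lendasse. Nearest neighbor distributions and noise variance estimation. In *Proc. ESANN 2007*, Bruges, 2007.

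[8] E. Liitiäinen, F. Corona, and A. Lendasse. On nonparametric residual variance estimation. *Neural Process. Lett.*, 28(3):155–167, 2008.

[9] E. Liitiäinen, A. Lendasse, and F. Corona. Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A*, 464:2293–2301, 2008.

[10] S. Malmquist. On a property of order statistics from a rectangular distribution. *Skand. Aktuarietidskr.*, 33:214–222, 1950.

[11] H. Pi and C. Peterson. Finding the embedding dimension and variable dependencies in time series. *Neural Comput.*, 6:509–520, 1994.

[12] S. Singh and B. Póczos. Analysis of $k$-nearest neighbor distances with application to entropy estimation. arXiv:1603.08578, 2016.
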